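\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{thmproof}[1]{\par\medskip\noindent\textit{Proof of #1: }}{\hfill$\square$\par}
\newcommand{\Solve}{\mathrm{Solve}}
\allowdisplaybreaks

\title{\LARGE \bf Solving One Fixed Monotone Continuous-Time Mean Field Game to High Precision Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy regularization is used in continuous-time finite-state mean field games on the premise that Nash equilibria are harder to compute than regularized ones. We prove this premise at high precision, unless P${}={}$PSPACE. Throughout, the game is fixed, and the input consists of the initial distribution and the accuracy $\varepsilon=2^{-L}$. We construct one game with two actions, constant rates and cubic rewards derived from a strictly convex potential, for which computing $L$ bits of the equilibrium value is PSPACE-complete. For worst-case initial distributions, every $\varepsilon$-Nash policy of this game has total variation at least $\varepsilon^{-c}$, for a constant $c>0$. Conversely, every fixed game with polynomial data, monotone or not, can be solved in time polynomial in $1/\varepsilon$, and at each fixed positive temperature in time polynomial in $\log(1/\varepsilon)$.
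\end{abstract}

\section{Introduction}
Mean field games (MFGs) \cite{huang,lasry} replace a large population of agents by its distribution. When each agent controls a continuous-time Markov chain on a finite set, an equilibrium is described by finitely many ordinary differential equations (ODEs) \cite{gomes}. One may therefore hope to solve any given model as efficiently as an analytic ODE, at a cost polynomial in the number of correct digits \cite{mueller}.

Eich, Fabian, Cui and Koeppl \cite{eich} argue for the continuous-time formulation partly because it permits adaptive step sizes. They regard Nash equilibria (NE) as difficult to compute and, following \cite{cui}, replace them by entropy-regularized equilibria (RE). Their fixed-point iteration converges at high temperature. Their fictitious play reaches lower temperatures in experiments but eventually fails, and they suggest adaptive regularization as a next step. This leaves two questions. Are NE intrinsically harder than RE? Can adaptive steps and temperatures close the gap?

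Subsequent work gives horizon-independent contraction conditions for discounted RE \cite{yan}. For monotone games whose rates do not depend on the mean field, a Mirror-Prox method reaches exploitability $\varepsilon$ in $O(\varepsilon^{-2})$ iterations \cite{bayraktar}. For a single agent, schemes with $O(\varepsilon^{-1/k})$ time steps exist for every $k$ \cite{fearnley}.

The closest lower bounds that we know do not answer these questions. The PPAD-hardness of discrete-time MFGs \cite{yardim} takes the game as input. Indeed, a \emph{fixed} finite-horizon discrete-time game with polynomial data is a semialgebraic system in a fixed number of variables, and is solvable in time polynomial in $\log(1/\varepsilon)$ \cite{renegar}. Kawamura \cite{kawamura} shows that a fixed Lipschitz ODE can be PSPACE-complete, but he stores the hard instances in a nonanalytic right-hand side.

We answer both questions in the worst case over initial distributions. Our contributions are the following:
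\begin{itemize}
\item We construct a single time-homogeneous, strictly monotone potential game with cubic rewards whose NE is PSPACE-complete to compute at high precision. Without the potential, quadratic monotone rewards suffice.
\item We show unconditionally that piecewise polynomial $\varepsilon$-NE of these games can require size $\varepsilon^{-c}$, however the time grid is chosen.
\item We solve every fixed game with polynomial data in time polynomial in $1/\varepsilon$.
\item At every fixed positive temperature, we solve every such game in time polynomial in $\log(1/\varepsilon)$, without contraction or monotonicity.
\end{itemize}

The first item is the main result. Its difficulty is that the equilibrium solves a convex problem in fixed dimension. Mixtures of near-optimal flows are near-optimal, which obstructs the nonlinear feedback used to simulate machines by ODEs. We observe that convexity still lets one population set the coefficients of a \emph{linear} equation obeyed by a much smaller population, and that a cascade of fixed depth already captures PSPACE.

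Several ingredients are borrowed. The convexification of biquadratic forms is from \cite{ahmadi}, and the two-phase clock is from \cite{branicky}. We use the permutation products of \cite{barrington,cai} and the arithmetic description of linear time \cite{wrathall,hajek}. The idea that one-way influence across scales suffices for PSPACE-hardness appears in \cite{kawamura}, where the number of scales grows with the input.

\section{MFGs in Continuous Time and Their Complexity}
In this section, we recall the model of \cite{eich}, define what it means to solve it, and state the lower bounds. All proofs are in the appendix.

\textit{Notation: $\mathcal P(\mathcal X)$ is the probability simplex over $\mathcal X$. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_2$ for the norm of $L^2(0,1)$. Positive constants $C,c$ may change from line to line and never depend on the input.}

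\subsection{Mean Field Game}
A game $G$ consists of finite sets $\mathcal X$ and $\mathcal U$ of states and actions, rates $\Lambda(x,x',u,\mu)$ with zero row sums, running rewards $r(x,u,\mu)$, terminal rewards $q(x)$ and a horizon $T$. A measurable Markov policy $\pi$ and an initial distribution $\mu_0$ induce a mean field $\mu=\mu^\pi$ by
\begin{equation}\label{eq:forward}
\dot\mu_t(x)=\sum_{x',u}\Lambda(x',x,u,\mu_t)\mu_t(x')\pi_t(u\mid x').
\end{equation}
At temperature $\alpha\ge0$, an agent playing $\hat\pi$ against $\mu^\pi$ earns
\begin{multline*}
J_\alpha(\hat\pi,\pi)=\mathbb E\Big[\int_0^T\Big(\sum_u r(x_t,u,\mu^\pi_t)\hat\pi_t(u\mid x_t)\\
+\alpha\mathcal H(\hat\pi_t(\cdot\mid x_t))\Big)\mathrm dt+q(x_T)\Big],
\end{multline*}
where $\mathcal H$ is the entropy. The exploitability is
\[
\Delta J_\alpha(\pi)=\sup_{\hat\pi}J_\alpha(\hat\pi,\pi)-J_\alpha(\pi,\pi).
\]
It vanishes at NE for $\alpha=0$ and at RE for $\alpha>0$. An \emph{$\varepsilon$-NE} is a policy with $\Delta J_0(\pi)\le\varepsilon$.

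\begin{assumption}\label{ass:poly}
The rates and running rewards are polynomials in $\mu$ with rational coefficients, the off-diagonal rates are nonnegative on $\mathcal P(\mathcal X)$, and $q$ and $T$ are rational.
\end{assumption}

The Left-Right and SIS games of \cite{eich} satisfy this assumption. In our hard games, $\Lambda$ does not depend on $\mu$ and $r$ does not depend on $u$. Such a game is \emph{monotone} \cite{lasry} if, for all $\mu,\mu'\in\mathcal P(\mathcal X)$,
\[
\sum_x\big(\mu(x)-\mu'(x)\big)\big(r(x,\mu)-r(x,\mu')\big)\le0.
\]

\subsection{The Computational Problem}
We ask only for a short summary of an approximate equilibrium, so that hardness cannot come from the length of the output.

\begin{definition}[$\Solve_\alpha(G)$]
The input is a rational $\mu_0$ in binary and an integer $L$ in unary. With $\varepsilon=2^{-L}$, the output is a rational pair $(\hat J,\hat\mu)$ for which some policy $\pi$ satisfies
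\[
\Delta J_\alpha(\pi)\le\varepsilon,\quad |\hat J-J_\alpha(\pi,\pi)|\le\varepsilon,\quad|\hat\mu-\mu^\pi_T|\le\varepsilon .
\]
\end{definition}
We call this problem PSPACE-complete if it can be solved in polynomial space and every PSPACE language can be decided in polynomial time with calls to any solver. Our reductions make at most two calls.

\subsection{Hardness of Nash Equilibria}
Let $\mathrm{TV}(\pi)$ be the total variation of $t\mapsto\pi_t(u\mid x)$, summed over $x$ and $u$.

\begin{theorem}\label{thm:main}
There is a game $G^*$ with $|\mathcal U|=2$, $T=1$, $q=0$, constant off-diagonal rates in $\{0,1\}$ and rewards
\[
r(x,\mu)=-\partial\Phi(\mu)/\partial\mu(x),
\]
where $\Phi$ is a quartic form with integer coefficients that is strictly convex on $\mathcal P(\mathcal X)$, such that:
\begin{itemize}
\item[(a)] For every $\mu_0$, a NE exists, and all NE have the same mean field and value.
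\item[(b)] $\Solve_0(G^*)$ is PSPACE-complete, even if only $\hat J$ or only $\hat\mu$ is requested.
\item[(c)] There is $c>0$ such that, for every sufficiently small $\varepsilon$, some rational $\mu_0$ forces $\mathrm{TV}(\pi)\ge\varepsilon^{-c}$ for every $\varepsilon$-NE $\pi$.
\end{itemize}
\end{theorem}

A policy with $n$ polynomial pieces of degree at most $D$ has $\mathrm{TV}(\pi)\le Cn(D+1)$. By (c), adapting the step sizes and the order therefore cannot give superpolynomial convergence uniformly in $\mu_0$. If we give up the potential, hardness appears at the first nonlinear degree.

\begin{theorem}\label{thm:quad}
There is a monotone game $G'$ with $|\mathcal U|=2$, $T=1$, $q=0$, constant off-diagonal rates in $\{0,1\}$ and quadratic rewards $r(x,\mu)$ with integer coefficients, for which $\Solve_0(G')$ is PSPACE-complete and Theorem~\ref{thm:main}(c) holds.
\end{theorem}

For these games $0\le J_\alpha-J_0\le\alpha\log2$, and hence $\Delta J_0\le\Delta J_\alpha+\alpha\log2$. Taking $\alpha$ and the accuracy equal to $\varepsilon/2$ shows that no temperature schedule avoids the hardness.

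\begin{corollary}
Unless P${}={}$PSPACE, no algorithm solves $\Solve_\alpha(G^*)$ for all rational $\alpha>0$ in time polynomial in the input length and the bit length of $\alpha$.
\end{corollary}

\section{Computing Equilibria without Monotonicity}
We now give two upper bounds that apply to all games satisfying Assm.~\ref{ass:poly}. For $V\in\mathbb R^{\mathcal X}$, write
\[
Q^{\mu,V}(x,u)=r(x,u,\mu)+\sum_{x'}\Lambda(x,x',u,\mu)V(x').
\]

\paragraph{Grid search}
After time discretization, the equilibrium conditions link only consecutive pairs $(\mu,V)$. As for graphical games on trees \cite{kearns}, we can round these pairs to a grid and search for a consistent path.

\begin{theorem}\label{thm:grid}
Fix $G$ under Assm.~\ref{ass:poly}. A piecewise constant $\varepsilon$-NE can be computed in time $C\varepsilon^{-O(|\mathcal X||\mathcal U|)}$, plus time polynomial in the input length. Moreover, $\Solve_0(G)$ can be solved in polynomial space.
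\end{theorem}

By Theorem~\ref{thm:main}(c), this running time is optimal up to the exponent among methods that list the pieces of their policy.

\paragraph{Global shooting}
For $\alpha>0$, an RE solves \eqref{eq:forward} together with
\begin{equation}\label{eq:soft}
\begin{aligned}
-\dot V_t(x)&=\alpha\log\sum_u\exp\big(Q^{\mu_t,V_t}(x,u)/\alpha\big),\\
\pi_t(u\mid x)&\propto\exp\big(Q^{\mu_t,V_t}(x,u)/\alpha\big)
\end{aligned}
\end{equation}
and $V_T=q$. Integrate this system forward from $(\mu_0,v)$ and set $S(v)=V_T-q$. Let $\mathcal K$ be a rational cube containing the soft value functions of all mean fields. Since $S$ is analytic, Alg.~\ref{alg} can search all of $\mathcal K$ using a polynomial of low degree.

\begin{algorithm}[t]
\caption{Global shooting for RE.}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\mu_0$ and $\varepsilon=2^{-L}$.
\STATE By Chebyshev interpolation, compute a polynomial map $\tilde S$ of degree $O(L)$ with rational coefficients and $|\tilde S-S|\le\varepsilon/8$ on $\mathcal K$.
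\STATE Bisect $\mathcal K$ down to diameter $\varepsilon/C$, always keeping a box that contains a point with $|\tilde S|\le\varepsilon/8$.
\STATE Integrate \eqref{eq:forward}, \eqref{eq:soft} from $(\mu_0,v)$, where $v$ is the center of the last box.
\STATE \textbf{return} $(\mu_0\cdot v,\ \mu_T)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:soft}
Fix $G$ under Assm.~\ref{ass:poly} and a rational $\alpha>0$. Then Alg.~\ref{alg} solves $\Solve_\alpha(G)$ in polynomial time, with constants depending on $G$ and $\alpha$.
\end{theorem}

Thus $G^*$ is solvable in polynomial time at every fixed positive rational temperature, and is PSPACE-complete at temperature zero.

\section{Construction of the Hard Game}\label{sec:construction}
We first define a model of analog computation without nonlinear feedback. We then build a game whose equilibria run any given program of this model.

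\subsection{Analog Programs}
An \emph{analog program} builds vectors $y_0,\dots,y_m$ of functions on $[0,1]$, whose coordinates we call signals. It starts from the scalar $y_0\equiv1$. Step $j$ takes $p=y_{j-1}$ and sets $y_j=(p,v)$, where $v$ is defined in one of two ways:
\begin{align*}
\text{(A)}\quad &a\,v=p^\top Wp,&
\text{(D)}\quad&\dot v=Av+b.
\end{align*}
Here $W$ is a fixed integer matrix, while $a$ and the entries of $A$ and $b$ are specified coordinates of $p$. In (D), $v$ may be a vector. The \emph{inputs} are the initial values of the (D) steps. Since the first coordinate of $p$ is $p_0=1$, these steps provide constants, sums, products and quotients.

For $R\ge2$, a run is \emph{$R$-tame} if all signals and their first two derivatives are bounded by $R$, every divisor satisfies $a\ge1$, and all forward transition matrices of the equations $\dot v=Av$ have norm at most $R$.

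\begin{lemma}\label{lem:program}
There is one analog program, with a distinguished output signal $o$, that has the following properties.
\begin{itemize}
\item[(i)] From a quantified Boolean formula one can compute, in polynomial time, rational inputs and an integer $R$ in binary such that the run is $R$-tame. If the formula is false, then $|o|\le0.1$ on $[0,1]$. If it is true, then $o\ge0.9$ on $[1/2,1]$.
\item[(ii)] For every integer $\omega\ge1$, some rational inputs give a $C\omega^2$-tame run in which one signal is $\sin\omega t$.
\end{itemize}
\end{lemma}

We rewrite step $j$ as a bilinear equation. Regard $p=y_{j-1}$ and $y_j=(\tilde p,v)$ as independent variables, and let $E_j(y_{j-1};y_j,\dot y_j)$ have the three blocks
\begin{equation}\label{eq:E}
p_0\dot{\tilde p}_0,\qquad p_0\tilde p-\tilde p_0p,\qquad
\begin{cases}av-p^\top W\tilde p&\text{(A)},\\ p_0\dot v-Av-b\tilde p_0&\text{(D)},\end{cases}
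\end{equation}
with $a,A,b$ read from $p$. Then $E_j$ is linear in $y_{j-1}$, is linear in $(y_j,\dot y_j)$, and vanishes along every run.

\subsection{States and Rates}
Let $\mathcal U=\{\pm1\}$. A \emph{unit} is a closed set of four states $(\sigma,\rho)\in\{\pm1\}^2$. Under action $u$, the sign $\sigma$ flips at rate one if $\sigma\ne u$, and $\rho$ flips at rate one if $\rho\ne\sigma$. There are no other jumps. Summing over the unit, put
\begin{gather*}
X=\sum\sigma\,\mu(\sigma,\rho),\qquad Y=\sum\rho\,\mu(\sigma,\rho),\\
U=\sum u\,\pi(u\mid\sigma,\rho)\mu(\sigma,\rho).
\end{gather*}
By \eqref{eq:forward}, $\dot X=U-X$ and $\dot Y=X-Y$, so
\begin{equation}\label{eq:unit}
U=Y+2\dot Y+\ddot Y.
\end{equation}
Both $Y$ and $\dot Y$ are linear functions of $\mu$. Any measurable $U$ whose absolute value is at most the mass of the unit is realized by a state-independent policy on the unit.

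The states of $G^*$ are grouped into levels $0,\dots,m+1$. For $1\le j\le m$, level $j$ has one unit per coordinate of $y_j$, and $X_j,Y_j$ collect their values of $X,Y$. Levels $0$ and $m+1$ are single absorbing states with masses $Y_0$ and $\zeta$. One further absorbing state holds the unused mass.

\subsection{Rewards}
Let $Z_j$ be the restriction of $\mu$ to level $j$, and let $Y_{\mathrm{out}}$ be the coordinate of $Y_m$ corresponding to $o$. Define
\begin{align*}
F_j&=E_j(Y_{j-1};Y_j,X_j-Y_j)\quad(1\le j\le m),\\
F_{m+1}&=Y_{\mathrm{out}}\,\zeta.
\end{align*}
Each $F_j$ is bilinear in $(Z_{j-1},Z_j)$. Choose an integer $\beta$ with $|F_j|\le\beta|Z_{j-1}||Z_j|$ for all $j$ and all real arguments, and set
\begin{equation}\label{eq:Phi}
\Phi(\mu)=\sum_{j=1}^{m+1}|F_j|^2+M\sum_{j=0}^{m+1}|Z_j|^4,\quad M=\beta^2+1.
\end{equation}
With the program of Lemma~\ref{lem:program}, this completes the definition of $G^*$. Write $\mathcal C(\pi)=\int_0^1\Phi(\mu_t^\pi)\,\mathrm dt$.

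\begin{lemma}\label{lem:convex}
The form $\Phi$ is strictly convex on $\mathcal P(\mathcal X)$. For every $\mu_0$, the minimum of $\mathcal C$ is attained, its minimizers are exactly the NE, and every policy satisfies
\begin{equation}\label{eq:gap}
\mathcal C(\pi)-\min\mathcal C\le\Delta J_0(\pi),\qquad J_0(\pi,\pi)=-4\,\mathcal C(\pi).
\end{equation}
\end{lemma}

\subsection{Initial Distributions}
Let $\bar y_0,\dots,\bar y_m$ be an $R$-tame run and let $\delta>0$ be small. Define the scales
\[
s_0=1/2,\qquad s_j=\delta^j/(4R)\quad(1\le j\le m).
\]
Give level $0$ mass $1/2$ and level $m+1$ mass $\zeta\in\{0,\delta^{m+1}\}$. Give each unit of level $j$ mass $\delta^j$, with $\sigma$ and $\rho$ independent and
\[
Y_j(0)=s_j\bar y_j(0),\qquad X_j(0)=s_j\big(\bar y_j(0)+\dot{\bar y}_j(0)\big).
\]
For rational inputs, $R$ and $\delta$, this $\mu_0$ is rational and is obtained by a fixed number of arithmetic operations.

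Up to powers of $R$, violating step $j$ costs $\delta^{4j-2}$ in \eqref{eq:Phi}, whereas the term $|Z_j|^4$ that restores convexity costs only $\delta^{4j}$. This separation forces the equilibrium to follow the run.

\begin{lemma}\label{lem:track}
There is $c_0$, depending only on the program, with the following property. If $\delta\le R^{-c_0}$ and $\Delta J_0(\pi)\le\delta^{4m}$, then along $\mu^\pi$ every coordinate of $Y_m/s_m-\bar y_m$ has absolute value at most $0.1$ on $[0,1]$.
\end{lemma}

\section{Conclusion and Discussion}
For fixed continuous-time MFGs with polynomial data, entropy regularization reduces the worst-case complexity of high-precision computation from PSPACE-complete to polynomial. Monotonicity, a convex potential and a unique equilibrium mean field together do not achieve this. In the worst case, low temperatures are therefore costly for every method, and not only for those tested in \cite{eich}.

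The results have clear limits. The reduction uses exponentially small masses and accuracy, and by Theorem~\ref{thm:grid}, inverse-polynomial accuracy is always tractable. The game $G^*$ has a large constant number of states and is strictly, but not strongly, monotone. We make no hardness claim for affine or strongly monotone rewards, or for the examples of \cite{eich}. The two algorithms establish complexity bounds and are not proposed as practical solvers. It would be interesting to determine how few states a hard game can have.

\appendix
\subsection{Proofs}

\begin{thmproof}{Lemma~\ref{lem:convex}}
Fix a direction with blocks $H_j$. By bilinearity, the second derivative of $|F_j|^2$ in this direction is at least
\begin{multline*}
4F_j(Z_{j-1},Z_j)\cdot F_j(H_{j-1},H_j)\\
\ge-2\beta^2\big(|Z_{j-1}|^2|H_{j-1}|^2+|Z_j|^2|H_j|^2\big).
\end{multline*}
The second derivative of $|Z_j|^4$ is at least $4|Z_j|^2|H_j|^2$. Each level occurs in at most two of the $F_j$, so $\Phi-\sum_j|Z_j|^4$ is convex. Since the $Z_j$ determine $\mu\in\mathcal P(\mathcal X)$, strict convexity follows.

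In the variables $\nu_t(x,u)=\mu_t(x)\pi_t(u\mid x)$, equation \eqref{eq:forward} is linear, and the only further constraints are $\nu\ge0$ and $\sum_u\nu_t(x,u)=\mu_t(x)$. The attainable mean fields thus form a convex set. It is compact in the uniform norm, by Arzel\`a--Ascoli and weak-$*$ compactness for $\nu$. Hence $\mathcal C$ attains its minimum. Because the rates are constant,
\[
J_0(\hat\pi,\pi)=-\int_0^1\nabla\Phi(\mu^\pi_t)\cdot\mu^{\hat\pi}_t\,\mathrm dt .
\]
The NE condition is therefore the first-order condition for minimizing $\mathcal C$. The gradient inequality gives the first part of \eqref{eq:gap}, and Euler's identity gives the second.
\end{thmproof}

\begin{thmproof}{Lemma~\ref{lem:track}}
Along $\mu^\pi$, put $y_j=Y_j/s_j$ and $e_j=\|y_j-\bar y_j\|_2$, so that $e_0=0$. Units conserve mass. Under every policy we therefore have $|Z_j|\le C\delta^j$, and $y_j,\dot y_j,\ddot y_j$ are bounded by $CR$. We suppress the derivative argument of $E_j$.

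\paragraph{The residual is small}
Fix $1\le j\le m$. Change $\pi$ on level $j$ only, choosing $U=s_j(\bar y_j+2\dot{\bar y}_j+\ddot{\bar y}_j)$. Each coordinate is at most $4Rs_j=\delta^j$ in absolute value, so this is admissible. By \eqref{eq:unit} and the choice of $\mu_0$, the new policy has $Y_j=s_j\bar y_j$, and all other levels are unchanged.

Only $|F_j|^2$, $|F_{j+1}|^2$ and $M|Z_j|^4$ change in \eqref{eq:Phi}. The last two always lie in $[0,C\delta^{4j}]$. Thus \eqref{eq:gap} gives
\[
\|E_j(y_{j-1};y_j)\|_2^2\le\|E_j(y_{j-1};\bar y_j)\|_2^2+\frac{C\delta^{4j}}{(s_{j-1}s_j)^2}.
\]
Since $E_j(\bar y_{j-1};\bar y_j)=0$, we have
\begin{equation}\label{eq:ideal}
\|E_j(y_{j-1};\bar y_j)\|_2\le CRe_{j-1}.
\end{equation}
Using $s_{j-1}s_j\ge\delta^{2j-1}/(16R^2)$, we obtain
\begin{equation}\label{eq:res}
\|E_j(y_{j-1};y_j)\|_2\le CR^2(e_{j-1}+\delta).
\end{equation}

\paragraph{A small residual gives a small error}
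Let $\xi=y_j-\bar y_j$, so that $\xi(0)=0$, and put $\eta=\|E_j(\bar y_{j-1};\xi)\|_2$. We solve the blocks of \eqref{eq:E} in order, with $p=\bar y_{j-1}$ and $p_0=1$. The first bounds the first coordinate of $\xi$ uniformly by $\eta$. The second bounds the $\tilde p$-part of $\xi$ by $CR\eta$ in $L^2$. The third bounds its $v$-part by $CR^2\eta$, using $a\ge1$ in case (A) and variation of constants in case (D). Moreover,
\[
E_j(\bar y_{j-1};\xi)=E_j(y_{j-1};y_j)+E_j(\bar y_{j-1}-y_{j-1};y_j).
\]
Consequently,
\begin{equation}\label{eq:stab}
e_j\le CR^2\big(\|E_j(y_{j-1};y_j)\|_2+Re_{j-1}\big).
\end{equation}

Together, \eqref{eq:res} and \eqref{eq:stab} give $e_j\le CR^4(e_{j-1}+\delta)$. As $m$ is fixed, $e_m\le R^C\delta$. The function $y_m-\bar y_m$ is $CR$-Lipschitz, so a pointwise error above $0.1$ would force $e_m\ge cR^{-1/2}$. This is impossible when $c_0$ is large.
\end{thmproof}

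\begin{thmproof}{Theorem~\ref{thm:main}}
Part (a) follows from Lemma~\ref{lem:convex}, and the space bound in (b) from Theorem~\ref{thm:grid}.

\paragraph{Hardness}
Truth of quantified Boolean formulas is PSPACE-complete \cite{stockmeyer}. Given a formula, take the run of Lemma~\ref{lem:program}(i). Put $\delta=R^{-c_1}$ for a large fixed integer $c_1\ge c_0$, and take the least $L$ with $\varepsilon=2^{-L}\le\delta^{4m+4}$. Then $L$ is polynomial in the length of the formula, and $\mu_0$ is computable in polynomial time.

By Lemma~\ref{lem:track}, for both choices of $\zeta$ and every $\varepsilon$-NE $\pi$, the function $o^\pi=Y_{\mathrm{out}}/s_m$ satisfies
\begin{equation}\label{eq:out}
\begin{cases}|o^\pi|\le0.2\text{ on }[0,1]&\text{if the formula is false},\\
o^\pi\ge0.8\text{ on }[\frac12,1]&\text{if it is true}.\end{cases}
\end{equation}
The vector $\hat\mu$ determines $o^\pi(1)$ up to $2\varepsilon/s_m<0.1$, so it decides the formula.

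To use only $\hat J$, let $\mathcal C_0$ and $\mathcal C_1$ be the costs for $\zeta=0$ and $\zeta=\zeta_1\coloneqq\delta^{m+1}$. For every policy,
\[
\mathcal C_1(\pi)=\mathcal C_0(\pi)+(\zeta_1s_m)^2\|o^\pi\|_2^2+M\zeta_1^4.
\]
If $\pi_i$ minimizes $\mathcal C_i$, it follows that
\[
\|o^{\pi_1}\|_2^2\le\frac{\min\mathcal C_1-\min\mathcal C_0-M\zeta_1^4}{(\zeta_1s_m)^2}\le\|o^{\pi_0}\|_2^2 .
\]
By \eqref{eq:out}, this quotient is at most $0.04$ for a false formula and at least $0.32$ for a true one. By \eqref{eq:gap}, the output $\hat J$ for instance $i$ is within $5\varepsilon$ of $-4\min\mathcal C_i$. Two calls thus determine the quotient up to $CR^2\delta^2<0.1$.

\paragraph{Total variation}
Take the run of Lemma~\ref{lem:program}(ii), with an integer $R=C\omega^2$, $\delta=R^{-c_1}$ and $\zeta=0$. Choose the largest $\omega$ with $\delta^{4m}\ge\varepsilon$, so that $\omega\ge\varepsilon^{-c}$ for small $\varepsilon$. For any $\varepsilon$-NE, Lemma~\ref{lem:track} gives a unit of level $m$ whose signal $y=Y/s_m$ satisfies $|y-\sin\omega t|\le0.1$.

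Put $\bar u=U/\delta^m$ for this unit. Its normalized masses are $C$-Lipschitz, so $|\bar u|\le1$ and $\mathrm{TV}(\bar u)\le\mathrm{TV}(\pi)+C$. Fix a nonzero smooth $\chi\ge0$ with compact support in $(0,1)$. By \eqref{eq:unit} and integration by parts,
\[
4R\int\bar u\,\chi\sin\omega t\,\mathrm dt=-\omega^2\int y\,\chi\sin\omega t\,\mathrm dt+O(\omega).
\]
The integral on the right is at least $0.4\int\chi-o(1)$. Hence the integral on the left has absolute value at least $c$. Another integration by parts bounds it by $C(\mathrm{TV}(\bar u)+1)/\omega$. Therefore $\mathrm{TV}(\pi)\ge c\omega-C$, which proves (c).
\end{thmproof}

\begin{thmproof}{Theorem~\ref{thm:quad}}
Delete level $m+1$ from $G^*$. To each level $j\ge1$, add one \emph{price unit} per coordinate of $F_j$, with mass $\delta^j$ and uniform initial distribution. Let $P_j$ collect their values of $X$, and include their states in $Z_j$.

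For $x$ in level $j\ge1$, put $g(x,\mu)=\pm\partial(P_j\cdot F_j)/\partial\mu(x)$, with the minus sign on price units and the plus sign on the original units. Put $g=0$ elsewhere. Let $n_j$ be the total mass of levels $j,\dots,m$, and define
\begin{gather*}
\Psi=\sum_{j=0}^m\Big(n_j^3+\sum_{x\text{ in level }j}(\mu(x)+n_j)^3\Big),\\
r=-g-M'\nabla\Psi.
\end{gather*}

\paragraph{Monotonicity}
On level $j$ we have $g=S_j(Z_{j-1})Z_j$, where the matrix $S_j$ is skew-symmetric and linear in $Z_{j-1}$. Since $|Z_j|\le n_j\le n_{j-1}$ on the simplex,
\[
H^\top(\mathrm Dg)H=\sum_jH_j^\top S_j(H_{j-1})Z_j\ge-C\sum_jn_j|H_j|^2 .
\]
Let $h_j$ be the derivative of $n_j$ in direction $H$. The second derivative of $\Psi$ in this direction is at least
\[
6\sum_jn_j\Big(h_j^2+\sum_{x\text{ in level }j}(H(x)+h_j)^2\Big)\ge c\sum_jn_j|H_j|^2 .
\]
The game is therefore monotone for a large integer $M'$.

\paragraph{Tracking}
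Let $\Delta J_0(\pi)\le\delta^{4m}$. On level $j$, $\nabla\Psi$ equals $3(\mu(x)+n_j)^2$ plus a term common to the whole level. It thus contributes $O(\delta^{3j})$ to the gain from any deviation confined to that level. Deviating on the original units as in Lemma~\ref{lem:track}, and using \eqref{eq:ideal}, gives
\[
\int P_j\cdot F_j\le C\delta^js_{j-1}s_jRe_{j-1}+C\delta^{3j}.
\]
Write $E=E_j(y_{j-1};y_j)$, so that $|E|+|\dot E|\le CR^2$. For a large constant $C'$, the price units can deviate to $\hat P(t)=\delta^jtE(t)/(C'R^2)$, by choosing $U=\hat P+\dot{\hat P}$. Hence
\[
\int\hat P\cdot F_j\le\int P_j\cdot F_j+C\delta^{3j}.
\]
As $F_j=s_{j-1}s_jE$, the two inequalities yield
\[
I\coloneqq\int_0^1t|E|^2\,\mathrm dt\le CR^4(e_{j-1}+\delta).
\]
For every $\theta>0$ we have $\|E\|_2^2\le CR^4\theta+I/\theta$. Optimizing $\theta$ and applying \eqref{eq:stab}, with $e_{j-1}\le CR$, gives $e_j\le R^C(e_{j-1}+\delta)^{1/4}$. Thus $e_m\le R^C\delta^{4^{-m}}$, and Lemma~\ref{lem:track} holds for $G'$ with a larger $c_0$.

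The arguments for $\hat\mu$ and for total variation in the proof of Theorem~\ref{thm:main} now apply unchanged. Theorem~\ref{thm:grid} gives the space bound.
\end{thmproof}

\begin{thmproof}{Theorem~\ref{thm:grid}}
For a decision rule $a\in\mathcal P(\mathcal U)^{\mathcal X}$, let $f(\mu,a)$ be the right-hand side of \eqref{eq:forward}. Put $H(\mu,V)(x)=\max_uQ^{\mu,V}(x,u)$ and define the regret
\[
\varrho(\mu,V,a)=\sum_{x,u}\mu(x)a(u\mid x)\big(H(\mu,V)(x)-Q^{\mu,V}(x,u)\big).
\]
These maps are Lipschitz on bounded sets. The optimal value against $\mu=\mu^\pi$ solves $-\dot V=H(\mu,V)$ with $V_T=q$. Differentiating $\mu_t\cdot V_t$ gives
\begin{equation}\label{eq:regret}
\Delta J_0(\pi)=\int_0^T\varrho(\mu_t,V_t,\pi_t)\,\mathrm dt.
\end{equation}

Let $h=T/n$. Use grids with denominator $n^2$ for $\mu\in\mathcal P(\mathcal X)$ and for $V$ in a sufficiently large fixed cube, and with denominator $n$ for $a$. Join $(k,\mu,V)$ to $(k+1,\mu',V')$ if some grid rule $a$ satisfies
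\begin{gather*}
|\mu'-\mu-hf(\mu,a)|\le C_1h^2,\\
|V-V'-hH(\mu,V')|\le C_1h^2,\qquad\varrho(\mu,V',a)\le C_1h.
\end{gather*}
We seek a path from a node with $k=0$ and $|\mu-\mu_0|\le C_1h$ to a node with $k=n$ and $|V-q|\le C_1h$.

For small $h$, the transition matrices $I+h\Lambda$ and rewards $hr$ define a finite discrete-time MFG with continuous data. It has an equilibrium by Kakutani's theorem (see \cite{cui}). That equilibrium satisfies all the conditions with zero error. Rounding it gives a path, provided that $C_1$ is a large constant.

Conversely, the rules along any path define a piecewise constant policy. Gronwall's inequality, applied forward to $\mu$ and then backward to $V$, shows that its true mean field and optimal value stay within $Ch$ of the path. By \eqref{eq:regret}, its exploitability is at most $Ch$. The endpoints of the path give $\hat\mu$ and $\hat J=\mu_0\cdot V_0$ with error $Ch$.

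Taking $n=\lceil C/\varepsilon\rceil$ and searching the graph gives the time bound. Nodes and rules have $O(L)$ bits, so Savitch's algorithm \cite{savitch}, applied to each pair of endpoints, finds a connected pair in polynomial space.
\end{thmproof}

\begin{thmproof}{Theorem~\ref{thm:soft}}
The system \eqref{eq:forward}, \eqref{eq:soft} is real analytic. It keeps $\mu$ in the simplex, and its right-hand side grows at most linearly in $V$. Solutions from the compact set $\mathcal P(\mathcal X)\times\mathcal K$ therefore exist on $[0,T]$ and stay in a compact set.

By analytic dependence on initial values and compactness, $S$ has a bounded holomorphic extension to a fixed complex neighborhood of $\mathcal K$, uniformly in $\mu_0$. In particular, $S$ is $C$-Lipschitz. The solutions also have a uniform radius of analyticity in time. A fixed number of Taylor steps of order $O(L)$ thus evaluates them to $O(L)$ bits in polynomial time \cite{mueller}.

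Tensor Chebyshev interpolation of such a function converges geometrically and has a polynomially bounded Lebesgue constant \cite{trefethen}. Hence $O(L)^{|\mathcal X|}$ evaluations produce $\tilde S$. An RE exists by \cite[Thm.~1]{eich}, since the data are Lipschitz on the simplex. So $S$ has a zero in $\mathcal K$, and $|\tilde S|\le\varepsilon/8$ there.

Each of the $O(L)$ bisection tests asks whether polynomial inequalities in a fixed number of variables have a real solution. This is decidable in time polynomial in their degree and bit length \cite{renegar}. The final center satisfies $|S(v)|\le\varepsilon/2$.

The policy $\pi$ obtained from $(\mu_0,v)$ is an exact RE for the terminal reward $q+S(v)$, with value $\mu_0\cdot v$. Restoring $q$ changes every payoff by at most $\varepsilon/2$. Thus $\Delta J_\alpha(\pi)\le\varepsilon$, and the returned pair is valid.
\end{thmproof}

\subsection{Program Descriptions}
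This section proves Lemma~\ref{lem:program}. We construct a discrete program first and then drive it with an analog clock.

\subsubsection{Register programs}
A \emph{register program} is a fixed finite list of sequences indexed by $k=0,1,\dots$. Each is one of the following:
\begin{itemize}
\item a real input constant;
\item an integer polynomial in earlier sequences at index $k$;
\item a zero test $\mathbf 1\{y[k]=0\}$ of an earlier sequence;
\item a vector \emph{register} $z[k+1]=A[k]z[k]+b[k]$, where $z[0]$ is a fixed integer vector and the entries of $A$ and $b$ are earlier sequences.
\end{itemize}
For $\Theta\ge2$, a run is \emph{$\Theta$-bounded} if it has at most $\Theta$ steps, all values are at most $\Theta$ in absolute value, all nonzero tested values are at least $1/\Theta$ in absolute value, and $|A[k]|\le1$ for every register.

\subsubsection{A product of permutations}
Consider a prenex quantified Boolean formula with $n$ variables, encoded as an integer $f$. Following \cite{barrington,cai}, we associate with it and any $5$-cycle $\sigma$ a list of $4^n$ permutations in $S_5$. Their product is $\sigma$ if the formula is true, and the identity otherwise.

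For $n=0$, one factor suffices. For a conjunction, write $\sigma=\sigma_1\sigma_2\sigma_1^{-1}\sigma_2^{-1}$ with $5$-cycles $\sigma_1,\sigma_2$, which is possible by \cite{barrington}. Then concatenate the four corresponding lists, using the first conjunct for $\sigma_1^{\pm1}$ and the second for $\sigma_2^{\pm1}$. For a negation, take the list for $\sigma^{-1}$ and absorb $\sigma$ into its last factor. Each quantifier amounts to one conjunction, with negations if it is existential.

Take $\sigma=(1\,2\,3\,4\,5)$, and let $\gamma(f,i)$ for $0\le i<4^n$ be the factors in order of application. Let $\gamma(f,i)$ be the identity for $i\ge4^n$. Following the base-$4$ digits of $i$ through the recursion computes $\gamma$ in polynomial time.

\subsubsection{Bounded formulas for the factors}
We use the following theorem (\cite{wrathall}; \cite[Ch.~V, Sec.~2]{hajek}). \emph{Every relation on $\mathbb N$ that is decidable in time linear in the binary length of its arguments is definable from $0,1,+,\times,\le$ by a formula whose quantifiers are bounded by polynomials.}

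For each of the $25$ entries of a permutation matrix, consider this relation on $(f,i,P)$: the machine for $\gamma(f,i)$ halts within $\log_2P$ steps, and that entry of its output is one. It is decidable in linear time. Choose a power of two $P$ of polynomial bit length that allows enough steps for all $i\le3\cdot4^n$.

Apply the theorem, and choose an integer $B\ge9$ of polynomial bit length that exceeds all values of terms within the quantifier ranges. Let all quantifiers range over $\{0,\dots,B-1\}$, keeping their old bounds as guards. Replace each $t\le t'$ by $\exists a<B\,(t+a=t')$, pass to prenex form, and add dummy quantifiers. Each entry then becomes
\begin{equation}\label{eq:delta}
\mathsf Q_\ell a_\ell<B\ \cdots\ \mathsf Q_1a_1<B:\ \psi(f,i,P,a_1,\dots,a_\ell),
\end{equation}
where $\psi$ is a Boolean combination of polynomial equations. The number $\ell\ge1$ is common to all entries. Neither $\ell$, nor the quantifiers, nor $\psi$ depends on $f$.

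\subsubsection{The register program}
Let $N=4^nB^\ell$ and run for $3N$ steps. The inputs are $f$, $P$, $4^n$, and the sine and cosine of $2\pi/B^j$ for $1\le j\le\ell$.

A two-dimensional register rotating by $2\pi/B^j$ lets us form $1-\cos(2\pi(k+1)/B^j)$. Its nonzero values are at least $8/B^{2j}$, and its zero test is
\[
c_j[k]=\mathbf 1\{B^j\text{ divides }k+1\}.
\]
Put $c_0=1$. Below, all right-hand sides are evaluated at index $k$. Starting from zero, the registers
\[
a_j[k+1]=(1-c_j)(a_j+c_{j-1}),\qquad i[k+1]=i+c_\ell
\]
hold the digits in $k=iB^\ell+\sum_ja_jB^{j-1}$.

For each formula \eqref{eq:delta}, zero tests and polynomials give the truth value $\tau_0[k]$ of $\psi$ at these digits. If $\mathsf Q_j=\forall$, define
\begin{gather*}
\lambda_j=1-c_{j-1}(1-\tau_{j-1}),\\
h_j[0]=1,\quad h_j[k+1]=c_j+(1-c_j)\lambda_jh_j,\quad \tau_j=\lambda_jh_j.
\end{gather*}
If $\mathsf Q_j=\exists$, negate the input and output of this construction. Each block of $B^j$ steps contains exactly one step with $c_{j-1}=1$ for each value of $a_j$, and $h_j$ is reset at the end of the block. By induction, whenever $c_j=1$, the bit $\tau_j$ is the truth value of $\mathsf Q_ja_j\cdots\mathsf Q_1a_1\,\psi$.

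Let $\Gamma[k]$ be the matrix of the $25$ bits $\tau_\ell$. Whenever $c_\ell=1$, it is the permutation matrix of $\gamma(f,i)$. Finally, define
\begin{align*}
z[k+1]&=\big((1-c_\ell)I+c_\ell\Gamma\big)z,\\
D[k+1]&=D+c_\ell\,\mathbf 1\{i+1=4^n\},\\
o[k+1]&=D\,z_2,
\end{align*}
with $z[0]=(1,0,0,0,0)^\top$ and $D[0]=o[0]=0$. If the formula is false, then $o$ is always zero. If it is true, then $o[k]=1$ for $k\ge N+1$.

Every register matrix is a rotation, a permutation matrix or a scalar in $\{0,1\}$. Apart from the tests defining the $c_j$, all tested values are integers. The run is therefore $\Theta$-bounded with $\Theta=B^C$, after increasing $B$ to exceed $f$, $P$ and $4^n$ if necessary.

\subsubsection{Analog simulation}
Let $\omega=14N$ and $K=\Theta^{C'}$, where the integer $C'$ is chosen last. The constants $C$ below do not depend on $C'$. A (D) step produces $(\cos\omega t,\sin\omega t)$, and (A) steps produce
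\[
p_\pm=\frac{K^3}{1+K^4(1\mp\sin\omega t)}.
\]
Call $\omega t\in[2\pi k,2\pi k+\pi]$ the $k$-th \emph{read phase}, and the next half period the $k$-th \emph{write phase}. In a read phase, $p_-\le1/K$. Also $\int\omega p_+\,\mathrm dt\ge K$ over that phase, because $p_+\ge K^3/2$ when $\omega t$ is within $K^{-2}$ of its midpoint. In a write phase the roles are exchanged.

Replace the input constants by rationals within $1/K$, keep the polynomials, and replace each zero test by $1/(1+Ky^2)$. Replace each register by the single (D) step
\begin{equation}\label{eq:clock}
\dot w=\omega p_+(Az+b-w),\qquad\dot z=\omega p_-(w-z),
\end{equation}
with $w(0)=z(0)=z[0]$. Its coefficients are formed by earlier (A) steps.

We claim that the counterpart of each sequence is bounded by $\Theta^C$ at all times, and is within $\Theta^C/K$ of its $k$-th value throughout the $k$-th read phase. We argue along the fixed list of sequences, and write $\eta$ for any bound of the form $\Theta^C/K$.

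The claim is immediate for constants and polynomials. A zero test has error at most $K\eta^2$ if the ideal argument is zero, and at most $4\Theta^2/K$ otherwise. Both bounds have the required form.

For a register, take any subinterval of a phase. Let $M_0$ be the initial value of $\max(|w|,|z|)$ on it, and let $M_*$ be the maximum. In a read phase, $w$ is an average of its initial value and of values of $Az+b$, and $|A|\le1+\eta$. Thus
\begin{gather*}
|z|\le M_0+\eta M_*,\\
|w|\le\max\{M_0,(1+\eta)\sup|z|+\Theta^C\}.
\end{gather*}
In a write phase, $|w|\le M_0+\eta(M_*+1)$ and $|z|\le\max\{M_0,\sup|w|\}$. In both cases,
\[
M_*\le(1+\eta)M_0+\Theta^C,
\]
and the last term is absent for the homogeneous equation. There are at most $2\Theta$ phases, and $(1+\eta)^{2\Theta}\le2$ for large $C'$. Hence $w$ and $z$ are bounded by $\Theta^C$, and the forward transition matrices of \eqref{eq:clock} are bounded by a constant.

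Let $z_k$ be the value of $z$ at the start of read phase $k$. During this phase, $z$ moves by at most $\eta$, while the weight of the initial value of $w$ drops to at most $e^{-K}$. So $w$ ends within $\eta$ of $A[k]z_k+b[k]$. During the write phase, $w$ moves by at most $\eta$, and $z$ ends within $\eta$ of it. Therefore
\[
|z_{k+1}-A[k]z_k-b[k]|\le\eta.
\]
Since $|A[k]|\le1$, these errors only add up over the at most $\Theta$ steps. This proves the claim. The same argument shows that, throughout write phase $k$, $z$ stays within $\eta$ of the segment from $z[k]$ to $z[k+1]$.

\begin{thmproof}{Lemma~\ref{lem:program}}
Use the analog program just constructed. The interval $[0,1]$ meets fewer than $3N$ periods. Since $N\ge9$, every $t\ge1/2$ lies in a period of index at least $N+1$. Choosing $C'$ so that the final error bound is at most $0.1$ gives the assertions about $o$.

All divisors are at least one, all transition matrices are bounded by a constant, and all signals are bounded by $K^C$. Differentiating the finitely many defining equations twice bounds the first two derivatives by $K^C$ as well. The run is thus $R$-tame with $R=K^C$. The inputs and $R$ are computable in polynomial time, which proves (i).

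For (ii), run the same program with the given $\omega$, with $K=0$, and with all input constants of the register program set to zero. Then $p_\pm=0$ and all divisors equal one. Every signal is either a constant of size $O(\omega)$ or one of $\cos\omega t$, $\sin\omega t$ and $1\mp\sin\omega t$. All transition matrices are orthogonal, so the run is $C\omega^2$-tame.
\end{thmproof}

\end{document}
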